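# Pairing, Monotone Chaining and the Sieve Score Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the limit theorem of Bickel, Ritov and Stoker (1998) for the block score process, under the null hypothesis that some predictors can be dropped from a regression. We assume bounded conditional variance, bounded test functions with a finite bracketing integral, $o(n)$ cells, and suitably small oscillation of the conditional means within cells. These conditions are weaker than the original ones, once two misprints in the latter are corrected. A random pairing of observations shows that the score process is, up to a negligible bias, the conditional expectation of an ordinary empirical process. That process is controlled by chaining along monotone brackets, without truncation. No Donsker theorem or maximal inequality is quoted.

## 1. Introduction

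A natural way to decide whether a group of predictors belongs in a regression is to fit the regression without them, and then correlate the residuals with many functions of all the predictors. To calibrate such a test one needs the joint limit of these correlations. For a single function this is a variance calculation. The difficulty is uniformity over the functions, since a nonparametric fit makes the residuals dependent.

Bickel, Ritov and Stoker (1998), hereafter BRS, treat the fit by cell averages. Their main limit theorem, Theorem 6.2, underlies their results on level and power. Its proof splits the process into four terms and applies a bracketing central limit theorem to each. It also uses an entropy bound for a random metric and a uniform convergence result of Bickel and Millar (1992).

In this paper we prove the theorem from two observations. First, if the observations in each cell are paired off at random, the whole score process becomes an average of i.i.d. empirical processes, up to its bias. So the remainder terms need to be examined only for one function at a time, and no random metric appears. Second, a function can be approached monotonically from each end of a bracket. The links of both chains are nonnegative, and only their lower tails matter. These tails are sub-Gaussian under a second moment condition alone. The only limit theory we import is the finite-dimensional central limit theorem and the standard criterion for weak convergence of bounded processes.

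Several papers study the same hypothesis. Delgado and González Manteiga (2001) use a kernel-based $U$-process. Bickel, Ritov and Stoker (2006) give general theorems that take Donsker and equicontinuity properties as hypotheses, and treat index models separately in Bickel, Ritov and Stoker (2001). Our comparison is with the 1998 proof, the only proof of the block theorem known to us; we have not had the full text of the 2001 manuscript.

Our tools also have a history. Writing a $U$-statistic as an average of sums over disjoint pairs is due to Hoeffding (1963), and our pairing rule is the classical round-robin schedule. The variance calculation regroups the decomposition of BRS. Chaining with brackets goes back to Dudley (1978). The statement of our chaining lemma is a triangular-array form of the theorem of Ossiander (1987), whose usual proof rests on adaptive truncation; see Bass (1985) and Pollard (2002). The lower tail inequality appears in Maurer (2003), among other places. We do not know of an earlier use of it to remove the truncation.

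Section 2 sets up the problem. Section 3 states the theorem and derives it from three lemmas. Section 4 draws the consequences for testing, and Section 5 concludes. Two of the lemmas are proved in the Appendix.

## 2. The Framework and Two Examples

Let $X_1,\dots,X_n$ be i.i.d. copies of $X=(W,Y)\sim P$, where $W=(U,V)$ is a random vector and $Y$ is a scalar with $EY^2<\infty$. Throughout, $P$ obeys
$$H:\quad E(Y\mid W)=\nu(U),$$
and $\varepsilon=Y-\nu(U)$. Let $\mathcal A$ be a family of bounded measurable functions of $W$. We abbreviate $a_i=a(W_i)$ and $\nu_i=\nu(U_i)$.

Let $\mathcal B_{n1},\dots,\mathcal B_{nK_n}$ be a nonrandom measurable partition of the support of $U$. Cells of probability zero are ignored. Write $p_j$ for the probability of cell $j$, and $P_j$ for the law of $X$ given $U\in\mathcal B_{nj}$. Let $J_i$ be the label of the cell containing $U_i$, and $m_j$ the number of observations in cell $j$.

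For numbers $x_1,\dots,x_n$, let $\hat x_i$ be their average over the cell of observation $i$. Expanding the products gives
$$\sum_i(x_i-\hat x_i)(y_i-\hat y_i)=\sum_i x_i(y_i-\hat y_i)=\sum_{i<i',\ J_i=J_{i'}}\frac{(x_i-x_{i'})(y_i-y_{i'})}{m_{J_i}}.\tag{2.1}$$

The *score process* of BRS is
$$\hat Z_n(a)=\frac1{\sqrt n}\sum_{i=1}^n(a_i-\hat a_i)(Y_i-\hat Y_i),\qquad a\in\mathcal A.$$
Put $M_a(u)=E(a(W)\mid U=u)$, computed from a regular conditional distribution, and $\bar M_a^{(n)}(u)=\int a\,dP_j$ for $u\in\mathcal B_{nj}$. We compare $\hat Z_n$ with
$$\tilde Z_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\big(a_i-\bar M_a^{(n)}(U_i)\big)\varepsilon_i,\qquad Z_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\big(a_i-M_a(U_i)\big)\varepsilon_i .$$

Two examples show what the assumptions must exclude. In both, $K_n\to\infty$ and $K_n=o(n^{1/4})$.

**Example 2.1 (Bias).** *Let $U$ be uniform on $[0,1]$, with equal intervals as cells, and let $Y=a(W)=U$. Then $\tilde Z_n(a)=Z_n(a)=0$. But $\hat Z_n(a)=(1+o_P(1))\sqrt n/(12K_n^2)$, which diverges.*

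**Example 2.2 (Cells That Ignore a Coordinate).** *Let $U$ be uniform on the unit square, cut into equal strips according to its first coordinate. Let $V$ be its second coordinate, let $a(W)=V$, and let $Y\sim\mathcal N(0,1)$ be independent of $W$. Then $Z_n(a)=0$. But given the $W_i$, $\hat Z_n(a)$ is centered normal with variance $n^{-1}\sum(V_i-\hat V_i)^2$, which tends to $1/12$ in probability.*

## 3. Asymptotics for the Score Process

### 3.1. Assumptions and Main Result

Write $u\sim u'$ if $u$ and $u'$ lie in the same cell, and $\|\cdot\|_2$ for the $L_2(P)$ norm. Let $N_{[\,]}(\delta)$ be the least number of brackets $[l,u]=\{f:l\le f\le u\}$ with $\|u-l\|_2\le\delta$ that cover $\mathcal A$. Our assumptions are as follows.

**[B1]** $E(\varepsilon^2\mid W)\le\sigma^2$.

**[B2]** $K_n/n\to0$.

**[B3]** $\Lambda_n\to0$ and $\sqrt n\,\Delta_n\to0$, where
$$\Lambda_n=\sup_{u\sim u'}|\nu(u)-\nu(u')|,\qquad \Delta_n=\sup_{a\in\mathcal A,\ u\sim u'}|\nu(u)-\nu(u')|\,|M_a(u)-M_a(u')|.$$

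**[B4]** $\int_0^1\sqrt{\log N_{[\,]}(\delta)}\,d\delta<\infty$.

**[B5]** $\|M_a-\bar M_a^{(n)}\|_2\to0$ for each $a\in\mathcal A$.

By [B4], $\mathcal A$ has a square integrable envelope, so our processes lie in $\ell^\infty(\mathcal A)$ outside a null set. We write $E^*$ and $P^*$ for outer expectation and probability.

**Theorem 3.1.** *Suppose $H$ and [B1]–[B4] hold. Then $\hat Z_n$ is asymptotically tight in $\ell^\infty(\mathcal A)$, and*
$$E^*\sup_{a\in\mathcal A}|\hat Z_n(a)-\tilde Z_n(a)|\to0.\tag{3.1}$$
*If [B5] also holds, then (3.1) is true with $Z_n$ in place of $\tilde Z_n$, and $\hat Z_n\Rightarrow Z$. Here $Z$ is a tight Gaussian process with mean zero and*
$$\operatorname{cov}(Z(a),Z(a'))=E\,\varepsilon^2\big(a(W)-M_a(U)\big)\big(a'(W)-M_{a'}(U)\big).$$

**Remark.** This contains Theorem 6.2 of BRS. Their [A1] is [B1]. Their [A2] adds to [B2] conditions on the smallest and largest cell counts, and their [A4] asks for polynomial bracketing numbers. Their [A3] gives [B3] and [B5] once two misprints are corrected in the way their own proof requires.

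1. Their $\Delta_n$ is printed with $\bar M_a^{(n)}$ for $M_a$, which makes it identically zero. Example 2.1 would then contradict the theorem. Their remark after [A4] and their display (A.15) use $M_a$.
2. Their $\gamma_n$, which is assumed to tend to zero, is printed as the supremum of $|a(u)-a(u')|$ over $a\in\mathcal A$ and $u\sim u'$, although $a$ is a function of $(u,v)$. The proof of their Lemma 6.4 uses it as the oscillation of $M_a$, and this gives [B5]. If it is read instead as the oscillation of $a(\cdot,v)$ for fixed $v$, the first half of Theorem 3.1 still applies, but Example 2.2 shows that the stated Gaussian limit fails.

### 3.2. Three Lemmas

We begin with a single function $a$.

**Lemma 3.2.** *Under $H$ and [B1], for each $a\in\mathcal A$,*
$$\big\{E(\hat Z_n(a)-\tilde Z_n(a))^2\big\}^{1/2}\le\|a\|_\infty\big(\sigma\sqrt{K_n/n}+\Lambda_n\big)+\tfrac12\sqrt n\,\Delta_n .$$

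*Proof.* By the first equality in (2.1), $\sqrt n(\hat Z_n(a)-\tilde Z_n(a))$ equals
$$\sum_i\big(\bar M_a^{(n)}(U_i)-\hat a_i\big)\varepsilon_i+\sum_i\big(a_i-M_a(U_i)\big)(\nu_i-\hat\nu_i)+\sum_iM_a(U_i)(\nu_i-\hat\nu_i).$$

Given all the $W_i$, the first sum has independent centered terms. Given the labels, $\hat a_i$ has mean $\bar M_a^{(n)}(U_i)$ and variance at most $\|a\|_\infty^2/m_{J_i}$. Since $\sum_i1/m_{J_i}\le K_n$, the first sum has second moment at most $\sigma^2\|a\|_\infty^2K_n$.

Given all the $U_i$, the second sum has independent centered terms, and $|\nu_i-\hat\nu_i|\le\Lambda_n$. Its second moment is at most $n\|a\|_\infty^2\Lambda_n^2$.

By the second equality in (2.1), the third sum is at most $n\Delta_n/2$ in absolute value. □

The next lemma removes the dependence caused by the fit. Let $Q_n=\sum_jp_j\,P_j\otimes P_j$ be the law of two independent draws from one random cell. Both of its marginals are $P$. Put
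$$h_a(x,x')=(a(w)-a(w'))(y-y').$$

**Lemma 3.3 (Pairing).** *Suppose $H$ holds. From the data and auxiliary randomization one can construct i.i.d. pairs $(X_i^\circ,X_i')\sim Q_n$, $1\le i\le n$, whose empirical process*
$$G_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\Big(h_a(X_i^\circ,X_i')-\int h_a\,dQ_n\Big)$$
*satisfies*
$$\sup_{a\in\mathcal A}\big|\hat Z_n(a)-E(G_n(a)\mid X_1,\dots,X_n)\big|\le2\sqrt n\,\Delta_n.$$

The last lemma supplies uniformity. For each $k\ge1$, fix a cover of $\mathcal A$ by $N_k=N_{[\,]}(2^{-k})$ brackets of size at most $2^{-k}$. Assign to each $a$ one of them, $[l_k^a,u_k^a]$, that contains it. This partitions $\mathcal A$ into at most $N_k$ classes. Choose one member of each class, and let $\pi_ka$ be the one chosen from the class of $a$. Call a sequence of processes $T_n$ *finitely approximable* if
$$\lim_{k\to\infty}\limsup_{n\to\infty}E^*\sup_{a\in\mathcal A}|T_n(a)-T_n(\pi_ka)|=0.\tag{3.2}$$

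**Lemma 3.4 (Monotone Chaining).** *Assume [B4]. For each $n$, let $(W_{ni},\xi_{ni})$, $1\le i\le n$, be i.i.d. copies of a pair $(W,\xi_n)$, where $W$ has its law under $P$. Suppose that $E(\xi_n^2\mid W)\le C$ for a constant $C$, and that $\{\xi_n^2\}$ is uniformly integrable. Then*
$$T_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\big(a(W_{ni})\xi_{ni}-E\,a(W)\xi_n\big)$$
*is finitely approximable.*

### 3.3. Proof of Theorem 3.1

Property (3.2) is preserved by sums and differences, and by perturbations bounded by constants that tend to zero. It is also preserved by integrating out auxiliary random variables. Indeed, if a measurable $\Gamma$ dominates the supremum in (3.2), then its integral over those variables dominates the supremum for the integrated process, and has the same mean. In particular, no supremum needs to be measurable.

*The process $\hat Z_n$.* The process $G_n$ is the sum of two processes of the form in Lemma 3.4. They are built from $(W^\circ,Y^\circ-Y')$ and $(W',Y'-Y^\circ)$, which have the same law. For large $n$ we have $\Lambda_n\le1$, and so
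$$(Y^\circ-Y')^2\le3\big((\varepsilon^\circ)^2+(\varepsilon')^2+1\big).$$
The right side is uniformly integrable, because $\varepsilon^\circ$ and $\varepsilon'$ each have the law of $\varepsilon$. Its conditional mean given $W^\circ$ is at most $6\sigma^2+3$, because $\int\varepsilon^2dP_j\le\sigma^2$ for all $j$. Thus $G_n$ is finitely approximable. By Lemma 3.3 and [B3], so is $\hat Z_n$.

*The processes $\tilde Z_n$ and $Z_n$.* Given the data, draw $W_i^\dagger$ independently from the law of $W$ given the cell $J_i$. The pairs $(W_i^\dagger,\varepsilon_i)$ are i.i.d., and $W_i^\dagger$ has the law of $W$. Since $W_i^\dagger$ and $\varepsilon_i$ are independent given $W_i$, we have $E(\varepsilon_i\mid W_i^\dagger)=0$ and $E(\varepsilon_i^2\mid W_i^\dagger)\le\sigma^2$. Lemma 3.4 therefore applies to both terms of
$$\frac1{\sqrt n}\sum_ia(W_i)\varepsilon_i-\frac1{\sqrt n}\sum_ia(W_i^\dagger)\varepsilon_i.$$
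Integrating out the $W_i^\dagger$ gives $\tilde Z_n$. Drawing $W_i^\dagger$ from the law of $W$ given $U=U_i$ instead gives $Z_n$. So both are finitely approximable.

*The uniform approximations.* Let $D_n=\hat Z_n-\tilde Z_n$. For every $k$,
$$E^*\sup_a|D_n(a)|\le\sum_{a\in\pi_k\mathcal A}E|D_n(a)|+E^*\sup_a|D_n(a)-D_n(\pi_ka)|.$$
The finite sum tends to zero by Lemma 3.2. Letting $n\to\infty$ and then $k\to\infty$ proves (3.1). Under [B5],
$$E(\tilde Z_n(a)-Z_n(a))^2\le\sigma^2\|M_a-\bar M_a^{(n)}\|_2^2\to0,$$
so the same argument applies to $\hat Z_n-Z_n$.

*Tightness and convergence.* We use the following criterion (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). Suppose each sequence $T_n(a)$ is tight. Suppose also that for every $\eta>0$ there is a finite partition of $\mathcal A$ such that the largest oscillation $\omega_n$ of $T_n$ within a class satisfies $\limsup_nP^*(\omega_n>\eta)<\eta$. Then $T_n$ is asymptotically tight. If in addition its finite-dimensional laws converge, it converges weakly to a tight process with those limiting laws.

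For $\hat Z_n$, the partition condition follows from (3.2) and Markov's inequality. Each $\hat Z_n(a)$ is tight by (3.1), since $E\tilde Z_n(a)^2\le\sigma^2\|a\|_\infty^2$. Under [B5], the finite-dimensional limits of $\hat Z_n$ are those of $Z_n$, which the multivariate central limit theorem identifies as the laws of $Z$. □

## 4. Inference Under the Hypothesis and Local Alternatives

We now recover the level and power statements of BRS (their Theorem 7.1) by their argument. Consider alternatives contiguous to the null law of the sample, with likelihood ratios $\Phi_n$ satisfying
$$\log\Phi_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)-\tfrac12E\psi^2+o_P(1),\qquad E\psi=0,\quad E\psi^2<\infty.$$
Put $\mu(a)=E\,(a(W)-M_a(U))\,\varepsilon\,\psi(X)$.

**Corollary 4.1.** *Assume $H$ and [B1]–[B5]. Let $S:\ell^\infty(\mathcal A)\to\mathbf R$ be continuous, let $\hat c_n\to c$ in probability under $P$, and suppose $\Pr(S(Z)=c)=0$. Then the outer probability of $S(\hat Z_n)>\hat c_n$ tends to $\Pr(S(Z)>c)$ under $P$, and to $\Pr(S(Z+\mu)>c)$ under the alternatives.*

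*Proof.* By Theorem 3.1 and the multivariate central limit theorem, $(\hat Z_n,\hat c_n,\Phi_n)\Rightarrow(Z,c,\Phi)$ under $P$. Here $(Z,\log\Phi)$ is Gaussian, $E\Phi=1$ and $\operatorname{cov}(Z(a),\log\Phi)=\mu(a)$.

Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7) says that, given contiguity and this joint convergence, the limit law under the alternatives is the null limit law reweighted by $\Phi$. This is the law of $(Z+\mu,c)$. It is absolutely continuous with respect to the null limit, so $\Pr(S(Z+\mu)=c)=0$. Both claims follow by the continuous mapping theorem. □

BRS impose continuity at $c$ only for the power statement. It cannot simply be dropped from the level statement, as $S\equiv0$ and $\hat c_n=-1/n$ show.

## 5. Conclusion

The limit theorem for the block score process reduces to a variance calculation, a pairing identity and one chaining argument for i.i.d. sums. The pairing is exact for cells of every size, so no condition on individual cell counts is needed. The chaining does not use boundedness of the functions, so with $\xi_n\equiv1$ it also proves Ossiander's theorem for square integrable classes satisfying [B4]. We have not treated the separate results of BRS on fixed alternatives and on the bootstrap.

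## A. Appendix

**Proof of Lemma 3.3.** In each nonempty cell $j$, number the observations $0,\dots,m_j-1$ in the order of their indices. Independently for each cell, draw $t_j$ uniformly from these numbers. Match two distinct observations of the cell when their numbers add to $t_j$ modulo $m_j$. Each observation has at most one partner, and any two in the cell are matched with probability exactly $1/m_j$.

Let $I$ consist of the smaller index of each matched pair. If $i\in I$ has partner $i'$, set $(X_i^\circ,X_i')=(X_i,X_{i'})$. For $i\notin I$, draw $(X_i^\circ,X_i')$ afresh and independently from $P_{J_i}\otimes P_{J_i}$.

The matching depends on the data only through the labels, and it uses no observation twice. Hence, given the labels and the $t_j$, the $n$ pairs are independent with laws $P_{J_i}\otimes P_{J_i}$. The labels are i.i.d., so unconditionally the pairs are i.i.d. with law $Q_n$.

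Let $c_j(a)=Eh_a(X,X')$, where $X$ and $X'$ are independent with law $P_j$. Conditioning first on $(W,W')$, using $H$, and then on $(U,U')$ gives
$$c_j(a)=E\big(M_a(U)-M_a(U')\big)\big(\nu(U)-\nu(U')\big).$$
Thus $|c_j(a)|\le\Delta_n$.

Now condition on the data. By (2.1), $\sum_{i\in I}h_a(X_i^\circ,X_i')$ has conditional mean exactly $\sqrt n\,\hat Z_n(a)$. Therefore
$$E(G_n(a)\mid\text{data})=\hat Z_n(a)+\frac1{\sqrt n}\sum_i\Pr(i\notin I\mid\text{data})\,c_{J_i}(a)-\sqrt n\sum_jp_jc_j(a).$$
Each of the last two terms is at most $\sqrt n\,\Delta_n$ in absolute value. □

**Proof of Lemma 3.4.** Treating the positive and negative parts of $\xi_n$ separately, and rescaling, we may assume that $\xi_n\ge0$ and $C=1$. The formula for $T_n$ defines a linear map on all square integrable functions of $W$. These include the endpoints of our brackets.

*Step 1: nonnegative functions.* Let $d\ge0$ and $\|d\|_2\le\delta$. Then $g=d(W)\xi_n$ is nonnegative and $Eg^2\le\delta^2$. At every sample point,
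$$T_n(d)\ge-\sqrt n\,Eg\ge-\sqrt n\,\delta.\tag{A.1}$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have, for $t>0$,
$$Ee^{-tT_n(d)}\le\Big[e^{tEg/\sqrt n}\Big(1-\frac{tEg}{\sqrt n}+\frac{t^2\delta^2}{2n}\Big)\Big]^n\le e^{t^2\delta^2/2}.$$
For a finite set $\mathcal D$ of such functions, Jensen's inequality gives $\exp\{tE\max_{\mathcal D}(-T_n(d))\}\le|\mathcal D|e^{t^2\delta^2/2}$. Optimizing over $t$,
$$E\max_{d\in\mathcal D}(-T_n(d))\le\delta\sqrt{2\log|\mathcal D|}.\tag{A.2}$$

*Step 2: two monotone chains.* Fix $k$. For $r\ge k$, put
$$\underline a_r=\max_{k\le q\le r}l_q^a,\qquad\overline a_r=\min_{k\le q\le r}u_q^a.$$
Then
$$l_r^a\le\underline a_r\le\underline a_{r+1}\le a\le\overline a_{r+1}\le\overline a_r\le u_r^a,$$
so any two of these functions differ by at most $2^{-r}$ in norm.

Let $\mathcal D_r$ consist of $0$ and all the links $\underline a_{r+1}-\underline a_r$ and $\overline a_r-\overline a_{r+1}$, for $a\in\mathcal A$. The links are nonnegative. They are determined by the brackets assigned to $a$ at levels $k,\dots,r+1$, so $|\mathcal D_r|\le3N_1\cdots N_{r+1}$. Define
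$$R=\sum_{r\ge k}\max_{d\in\mathcal D_r}(-T_n(d)),$$
a sum of nonnegative measurable terms. By (A.2), for every $n$,
$$ER\le\rho_k:=\sum_{r\ge k}2^{-r}\sqrt{2\log(3N_1\cdots N_{r+1})}.$$
Assumption [B4] gives $\sum_q2^{-q}\sqrt{\log N_q}<\infty$. Subadditivity of the square root and an exchange of summations then show that $\rho_1<\infty$. Hence $\rho_k\to0$.

Now telescope from each end of the level-$k$ bracket:
$$a=l_k^a+\sum_{q=k}^{r-1}(\underline a_{q+1}-\underline a_q)+(a-\underline a_r),$$
$$a=u_k^a-\sum_{q=k}^{r-1}(\overline a_q-\overline a_{q+1})-(\overline a_r-a).$$
Apply $T_n$, and use (A.1) on $a-\underline a_r$ and $\overline a_r-a$. This gives
$$T_n(l_k^a)-R-\sqrt n\,2^{-r}\le T_n(a)\le T_n(u_k^a)+R+\sqrt n\,2^{-r}.$$
Let $r\to\infty$ with $n$ fixed. Since $a$ and $\pi_ka$ are assigned the same level-$k$ bracket, at every sample point
$$\sup_a|T_n(a)-T_n(\pi_ka)|\le\max_bT_n(b)+2R,\tag{A.3}$$
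where $b$ runs over the at most $N_k$ widths $u_k^a-l_k^a$.

*Step 3: the widths.* Fix a width $b$. For any $\tau>0$,
$$b^2\xi_n^2\le\tau^2\xi_n^2+b^2\,1(b>\tau)\,\xi_n^2.$$
The last term has mean at most $Eb^21(b>\tau)$, which does not depend on $n$ and tends to zero as $\tau\to\infty$. So $\{b^2\xi_n^2\}$ is uniformly integrable. By Lindeberg's theorem, every weak limit point of $T_n(b)$ is centered normal with variance at most $4^{-k}$. The sequence $T_n(b)$ is bounded in $L_2$, hence uniformly integrable. With $\zeta$ standard normal and $y\ge0$, it follows that
$$\limsup_nE\big(T_n(b)-2^{-k}y\big)_+\le2^{-k}E(\zeta-y)_+\le2^{-k}e^{-y^2/2}.$$

Take $y=\sqrt{2\log N_k}$, and use the bound $\max_bT_n(b)\le2^{-k}y+\sum_b(T_n(b)-2^{-k}y)_+$ in (A.3). We obtain
$$\limsup_nE^*\sup_a|T_n(a)-T_n(\pi_ka)|\le2^{-k}\big(1+\sqrt{2\log N_k}\big)+2\rho_k,$$
which tends to zero as $k\to\infty$. □

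## References

[1] Bass, R.F. (1985), "Law of the Iterated Logarithm for Set-Indexed Partial Sum Processes with Finite Variance," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 591–608.

[2] Bickel, P.J. and P.W. Millar (1992), "Uniform Convergence of Probability Measures on Classes of Functions," *Statistica Sinica*, 2, 1–15.

[3] Bickel, P.J., Y. Ritov and T.M. Stoker (1998), "Testing and the Method of Sieves," manuscript, July.

[4] Bickel, P.J., Y. Ritov and T.M. Stoker (2001), "Nonparametric Testing of an Index Model," manuscript, October.

[5] Bickel, P.J., Y. Ritov and T.M. Stoker (2006), "Tailor-Made Tests for Goodness of Fit to Semiparametric Hypotheses," *Annals of Statistics*, 34, 721–741.

[6] Delgado, M.A. and W. González Manteiga (2001), "Significance Testing in Nonparametric Regression Based on the Bootstrap," *Annals of Statistics*, 29, 1469–1507.

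[7] Dudley, R.M. (1978), "Central Limit Theorems for Empirical Measures," *Annals of Probability*, 6, 899–929.

[8] Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

[9] Maurer, A. (2003), "A Bound on the Deviation Probability for Sums of Non-Negative Random Variables," *Journal of Inequalities in Pure and Applied Mathematics*, 4, Article 15.

[10] Ossiander, M. (1987), "A Central Limit Theorem Under Metric Entropy with $L_2$ Bracketing," *Annals of Probability*, 15, 897–919.

[11] Pollard, D. (2002), "Maximal Inequalities via Bracketing with Adaptive Truncation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 1039–1052.

[12] van der Vaart, A.W. and J.A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
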